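\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\lbin}{\ell_{bin}}

\title{The Cost of Universal Optimality on Acyclic\\ Privacy Constraint Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private mechanism is \emph{universally optimal} if every information consumer, by post-processing its output, does as well as with a private mechanism designed for her alone. Brenner and Nissim [FOCS 2010] found two obstacles to universal optimality in the \emph{privacy constraint graph} of a query: a cycle, and a vertex of degree $\Delta$ when the privacy parameter $\alpha=e^{-\eps}$ exceeds $1/(\Delta-1)$. They asked for an approximate notion that avoids their impossibility results.

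We determine the worst-case cost of the second obstacle, measured as the ratio between a consumer's loss and her optimal loss. As in their characterization, mechanisms are oblivious and consumers have the binary loss function. Our bounds hold for both Bayesian and risk-averse consumers.

For every fixed $\Delta\ge3$ and $\alpha>1/(\Delta-1)$, every mechanism has ratio $\Omega(h^2)$ on the complete $(\Delta-1)$-ary tree of height $h$. A mechanism based on percolation matches this bound on every tree. Hence, for each fixed $\alpha$, the worst ratio among acyclic queries with $N$ possible results is $\Theta(\log^2N)$. If the common mechanism may spend $(1+\eta)\eps$, where $0<\eta\le1$, the worst ratio among all acyclic queries is $\Theta(1/\eta^2)$. The upper bounds extend to graphs whose induced cycles have bounded length. With long induced cycles, or with general monotone losses on a tree, the ratio can be polynomial in $N$.
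\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS} requires the answer to a query to be randomized, and leaves the curator much freedom in choosing the randomization. The best choice depends on who reads the answer. An \emph{information consumer} has side information about the exact result and a loss function that prices her mistakes, and different consumers generally prefer different mechanisms. Running a separate mechanism for each of them would exhaust the privacy budget.

For a single count there is no conflict. Ghosh, Roughgarden and Sundararajan~\cite{GRS} proved that each Bayesian consumer with a monotone loss can remap the geometric mechanism into one that is optimal for her. Gupte and Sundararajan~\cite{GS} proved the same for risk-averse consumers. Brenner and Nissim~\cite{BN} then showed how exceptional this is. They associate with a query $f$ its \emph{privacy constraint graph} $G_f$, in which two results are adjacent if they arise from neighboring databases. Consider consumers with the binary loss $\lbin$, who want to guess the result exactly. No universally optimal mechanism exists for them if $G_f$ has a cycle, or if $G_f$ has maximum degree $\Delta$ and the privacy parameter satisfies $\alpha>1/(\Delta-1)$.

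Brenner and Nissim proposed approximate optimality as a way forward. On trees their obstacle looks mild, since the proof involves only one vertex and its neighbors. Is there, then, a mechanism for every acyclic query that serves all consumers within a constant factor of their optimal loss? If there is not, how much can the local conflicts add up to?

\subsection{Our Results and Open Questions}

Write $\alpha=e^{-\eps}$. The \emph{ratio} of a query is the best factor $\rho\ge1$ for which a single $\alpha$-private mechanism gives each consumer at most $\rho$ times her optimal loss. Mechanisms are oblivious throughout, and the loss is $\lbin$ unless we say otherwise. Each result holds in both the Bayesian and the risk-averse model.

We show that the conflicts do add up, for every pair $(\Delta,\alpha)$ covered by the degree theorem of~\cite{BN}.

\medskip\noindent\textbf{Theorem~\ref{thm:lower}} (Informal). \emph{Fix $\Delta\ge3$ and $\alpha>1/(\Delta-1)$. If $G_f$ is the complete $(\Delta-1)$-ary tree of height $h$, then the ratio is $\Omega((\eps h)^2)$.}

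\medskip\noindent\textbf{Theorem~\ref{thm:upper}} (Informal). \emph{If $G_f$ is any tree of radius $h$ with $\lambda$ leaves, then the ratio is $O(\alpha^{-2})\cdot(1+\min\{\eps h,\ln\lambda\})^2$.}

\medskip
For fixed $\alpha$, the worst ratio of an acyclic query is therefore $\Theta(\log^2N)$ in terms of the number $N$ of results, and $\Theta(n^2)$ in terms of the number $n$ of records. A concrete worst case is the query that receives $n$ strings and returns the longest prefix $w$ shared by at least $n/2+|w|$ of them.

Both theorems also allow the common mechanism to spend $(1+\eta)\eps$, with $0<\eta\le1$, while competing against mechanisms that spend $\eps$. The quantity $\eps h$ is then replaced by $\min\{\eps h,1/\eta\}$. Thus any fixed percentage of extra budget buys a bounded ratio on all trees, and the best such bound is $\Theta(1/\eta^2)$.

The two factors in the lower bound have different sources. A consumer who must tell two leaves apart loses a little at each depth on the way down to them, which gives one factor. A consumer with many candidate leaves suffers this at each level where her candidates branch, which gives the other.

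Finally, we examine the assumptions of the upper bound. Short cycles do little harm. If no induced cycle is longer than $k$, the bound survives with $N$ in place of $\lambda$ and an extra factor $\alpha^{-O(k)}$. This exponential dependence on $k$ is necessary, and for fixed $\alpha$ long cycles can force a ratio of $\Omega(N/\log N)$. If all losses that are monotone in the graph distance are allowed, even a tree can force $\Omega(\sqrt{N/\log N})$ (Proposition~\ref{prop:limits}).

Our bounds match on the complete trees above, and hence in the worst case. We do not determine the ratio of each individual tree. We also leave open whether non-oblivious mechanisms can do better for the prefix query. The consumers in our lower bound have small optimal error probabilities, so additive approximation is a separate question.

\subsection{Related Work}

The closest work is~\cite{BN}, from which we take the model and the constraint graph. Its proofs follow which privacy constraints are exactly tight in an optimal mechanism. An approximately optimal mechanism need not have any tight constraints, so we use a different argument. Our mechanisms build on the geometric mechanism of~\cite{GRS}, which they reproduce along each path from the root. Comparing mechanisms by the ratio of their losses also appears in~\cite{GRS}, in a discussion of Laplace noise.

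One line of later work keeps exact optimality and restricts the consumers. ElSalamouny, Chatzikokolakis and Palamidessi~\cite{ECP} give a mechanism that, when it exists, is optimal for a region of priors. Fernandes, McIver, Palamidessi and Ding~\cite{FMPD} study universal optimality for classes of losses under metric privacy, and give utility bounds in terms of channel capacity. Zhang~\cite{Z} recently studied an approximate notion for local privacy, which corresponds to a complete constraint graph. That work compares values of information rather than losses, and finds the optimal competitive ratio $1/(2^{N-1}-1)$ over all decision problems on $N$ states. We know of no published lower bound on the loss ratio for trees that grows with the tree, nor of a polylogarithmic upper bound.

Several of our tools are standard. We use Hardy's inequality~\cite{HLP}, packing arguments of the kind in~\cite{HT}, heavy-path decomposition~\cite{ST}, and the layering tree of Chepoi and Dragan~\cite{CD}. Reweighting a random subtree along one path resembles the size-biasing of branching processes~\cite{LPP}. The way privacy constraints on a binary answer propagate along a path is studied in general in~\cite{TESDM}.

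\section{Preliminaries}

\subsection{Differential Privacy and the Constraint Graph}

Let $f:\mathcal D^n\to\mathcal R_f$ be a surjective, non-constant query on a finite domain, and let $N=|\mathcal R_f|$. Two databases are neighbors if they differ in one record. The graph $G_f$ has vertex set $\mathcal R_f$, and joins two distinct results if they are obtained on neighboring databases~\cite{BN}. It is connected and has diameter at most $n$. We write $d$ for graph distance.

An \emph{oblivious mechanism} $X$ assigns an output distribution $X_v$ to every $v\in\mathcal R_f$. It is \emph{$\alpha$-private}, for $0<\alpha<1$, if $X_v(E)\ge\alpha X_w(E)$ for all adjacent $v,w$ and all events $E$. It follows that $X_v(E)\ge\alpha^{d(v,w)}X_w(E)$ for all $v,w$. If a map $\pi$ between graphs does not increase distances and $X$ is $\alpha$-private on its target, then $v\mapsto X_{\pi(v)}$ is $\alpha$-private as well.

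In a rooted tree, $o$ is the root and $|v|$ is the depth of $v$. A vertex counts as its own ancestor and descendant.

\begin{observation}\label{obs:query}
Every rooted tree of height $h\ge1$ is the constraint graph of a query on $2h$ records. Every finite connected graph with at least two vertices is the constraint graph of some query.
\end{observation}
\begin{proof}
Let the records be vertices of the tree. Say that $v$ \emph{qualifies} if at least $h+|v|$ records are descendants of $v$. The root always qualifies, and every other qualifying vertex holds a strict majority. The qualifying vertices thus form a path from the root. Let $f$ return the deepest one.

Suppose neighboring databases give $v$ and $v'$. If these were incomparable, the second database would have at least $h$ records under $v$ and $h+1$ others under $v'$, which is impossible. When a vertex qualifies in one database its parent qualifies in the other, so $v$ and $v'$ are equal or adjacent. Conversely, let $v\ne o$. A database with $h+|v|$ copies of $v$ and all other records equal to $o$ gives $v$. Replacing one copy by $o$ gives the parent of $v$.

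For a connected graph, apply this to the tree of sufficiently long walks from a fixed vertex, and return the endpoint of the walk.
\end{proof}

For a complete tree, this is the prefix query of the introduction.

\subsection{Consumers and Approximate Universality}

A consumer applies a randomized \emph{remapping} to the output of a mechanism to obtain a guess $y\in\mathcal R_f$. She loses $\ell(v,y)$ when the exact result is $v$. The loss $\lbin$ is $1$ if $y\ne v$ and $0$ otherwise. A \emph{Bayesian} consumer averages her expected loss over a prior $p$. A \emph{risk-averse} consumer takes its maximum over a nonempty set $S\subseteq\mathcal R_f$. Her \emph{optimal loss} is the least she can obtain from an $\alpha$-private mechanism. We write $\opt(S)$ for the optimal loss of the risk-averse consumer with set $S$ and loss $\lbin$.

\begin{definition}[Ratio]
Fix $\alpha=e^{-\eps}$ and one of the two utility models. For $\rho\ge1$, a mechanism $U$ is \emph{$\rho$-universal} if every consumer with loss $\lbin$ can remap $U$ to obtain at most $\rho$ times her optimal loss. For $\eta\in[0,1]$, let $\rho_\eta(f)$ be the infimum of the $\rho\ge1$ for which an $\alpha^{1+\eta}$-private $\rho$-universal mechanism exists.
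\end{definition}

The benchmark is always $\alpha$-private. The case $\eta=0$, in which we read $1/\eta=\infty$, is the setting of~\cite{BN}. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

\subsection{Cluster Mechanisms}

Both of our main proofs use the following construction. Fix a rooted tree and $\beta\in(0,1)$. A \emph{$\beta$-cluster} is a random connected vertex set $\mathbf C$ that contains $o$ and satisfies
\[
\Pr[v\in\mathbf C]=\frac{\beta^{|v|}}{1+\beta}\qquad\text{for all }v\ne o.
\]
The dependence between different branches is arbitrary. Let $t_v(C)$ be the depth of the deepest ancestor of $v$ in $C$. On input $v$, the \emph{cluster mechanism} outputs the set $C$ with probability
\[
U_v(C)=\Pr[\mathbf C=C]\cdot\xi_v(C),\qquad\text{where }\xi_v(C)=\beta^{|v|-2t_v(C)}.
\]

\begin{lemma}\label{lem:cluster}
This defines a $\beta$-private mechanism. On input $v$, and for $1\le g\le|v|$, the output satisfies $t_v\le|v|-g$ with probability $\beta^g/(1+\beta)$.
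\end{lemma}
\begin{proof}
The row of the root is the law of $\mathbf C$. Let $v\neq o$. The $U_v$-mass of the event $t_v=t$ is
\[
\frac{\beta^{|v|}}{1+\beta}\quad(t=0),\qquad
\frac{(1-\beta)\beta^{|v|-t}}{1+\beta}\quad(0<t<|v|),\qquad
\frac1{1+\beta}\quad(t=|v|).
\]
These masses sum to one, and their partial sums are as stated. In passing from a vertex to its child, the exponent in $\xi$ drops by one if the child is in $C$, and rises by one otherwise. This gives privacy.
\end{proof}

\subsection{Mechanisms for Individual Consumers}

\begin{lemma}\label{lem:pair}
In any constraint graph, if $d(a,a')=2j>0$ then $\opt(\{a,a'\})\le\alpha^j/2$.
\end{lemma}
\begin{proof}
On an input at distance $t$ from $a$, answer $a'$ with probability $\alpha^{j-t}/2$ if $t\le j$, and with probability $1-\alpha^{t-j}/2$ if $t\ge j$. Otherwise answer $a$. This is $\alpha$-private because $1-y\ge\alpha(1-\alpha y)$ for $0\le y\le1/2$.
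\end{proof}

\begin{lemma}\label{lem:kraft}
In a rooted tree, let $S$ be a set of vertices of a common depth greater than $r$. Mark the ancestor $r$ levels above each member of $S$. Suppose that the marks are distinct, and that for every $j\ge0$ each vertex has at most $\alpha^{-j}$ marked descendants $j$ levels below it. Then $\opt(S)\le\alpha^r$.
\end{lemma}
\begin{proof}
Give the marks $\tau$ disjoint sets $F_\tau\subseteq[0,1]$ of measure $\alpha^{|\tau|}/(1+\alpha)$. The hypothesis at the root shows that there is room. For any vertex $w$, the union $F'_w$ of the sets of its marked descendants has measure at most $\alpha^{|w|}/(1+\alpha)$. Put $F_o=[0,1]$. Going down the tree, choose for each remaining $w$ a set $F_w$ of measure $\alpha^{|w|}/(1+\alpha)$ that contains $F'_w$ and is contained in the set of its parent.

For uniform $x\in[0,1]$, the set $\{w:x\in F_w\}$ is an $\alpha$-cluster with at most one mark. Run its cluster mechanism and answer the member of $S$ below that mark, or arbitrarily if there is no mark. By Lemma~\ref{lem:cluster}, the error on each member of $S$ is at most $\alpha^{r+1}/(1+\alpha)$.
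\end{proof}

\section{Impossibility of Approximate Universal Optimality on Trees}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $G_f$ be the complete $B$-ary tree of height $h$, where $B\ge2$ and $\alpha B>1$. In both utility models, and for every $\eta\in[0,1]$,
\[
\rho_\eta(f)\ \ge\ c\,\bigl(1+\min\{\eps h,1/\eta\}\bigr)^2.
\]
Here $c>0$ depends only on $\alpha$ and $B$, and can be taken absolute for $\alpha\ge1/\sqrt2$.
\end{theorem}

For $h\ge2$ this tree has maximum degree $\Delta=B+1$, so the hypothesis is the condition $\alpha>1/(\Delta-1)$ of~\cite{BN}.

Fix an $\alpha^{1+\eta}$-private $\rho$-universal mechanism $U$, with an arbitrary output space. Its rows are mutually absolutely continuous. Let $u_v$ be their densities with respect to a common measure. For a nonempty set $S$ of results, put
\[
u_S=\max_{a\in S}u_a,\qquad \df(S)=\int\Bigl(\sum_{a\in S}u_a-u_S\Bigr)=|S|-\int u_S .
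\]
The least error of a remapping of $U$ under the uniform prior on $S$ is $\df(S)/|S|$. An average error never exceeds a maximum error, so in either utility model
\begin{equation}\label{eq:def}
\df(S)\le\rho\,|S|\,\opt(S).
\end{equation}

We only use consumers whose candidates have depth $h'=\min\{h,\lfloor1/(\eta\eps)\rfloor\}$. In this section we call these vertices \emph{leaves}, and we call $h'-|v|$ the \emph{height} of $v$. By the choice of $h'$,
\begin{equation}\label{eq:priv}
u_v\ge e^{-1}\alpha^{d(v,w)}u_w\quad\text{almost everywhere, whenever }d(v,w)\le h'.
\end{equation}
Put $\Gamma=\alpha B/(\alpha B-1)$.

\subsection{The Basic Case: Consumers with Two Candidates}

We first prove a linear lower bound. The next observation is the only use we make of~\eqref{eq:priv}.

\begin{observation}\label{obs:trunc}
If $v$ has height $H$, $a$ is a leaf below $v$, and $0\le g\le H$ is an integer, then
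\[
\int\min\{u_a,\alpha^{2g-H}u_v\}\ge\alpha^g/e .
\]
\end{observation}
\begin{proof}
Let $w$ be the ancestor of $a$ at height $g$. By~\eqref{eq:priv}, both terms of the minimum are at least $e^{-1}\alpha^gu_w$.
\end{proof}

Each value of $g$ contributes separately to the confusion between two independent candidates.

\begin{lemma}\label{lem:hardy}
Let $W,W'$ be bounded nonnegative random variables that are independent and identically distributed conditionally on a random variable $Z$. Let $\gamma>0$, and suppose that $\E\min\{W,\alpha^{2g-H}\}\ge\gamma\alpha^g$ for $g=1,\dots,g_0$. Then
\[
\E\min\{W,W'\}\ge\tfrac14\gamma^2\alpha^H(1-\alpha^2)\,g_0 .
\]
\end{lemma}
\begin{proof}
Let $F(x)=\Pr[W>x]$, so that $\E\min\{W,x\}=\int_0^xF$. Hardy's inequality~\cite[Theorem~327]{HLP} says that $\int_0^\infty(\frac1x\int_0^xF)^2dx\le4\int_0^\infty F^2$ for nonnegative $F$. Together with Jensen's inequality, it gives
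\[
\E\min\{W,W'\}=\int_0^\infty\E\bigl[\Pr[W>x\mid Z]^2\bigr]dx\ge\int_0^\infty F^2\ge\frac14\int_0^\infty\frac{(\E\min\{W,x\})^2}{x^2}\,dx .
\]
On the interval $[\alpha^{2g-H},\alpha^{2g-2-H}]$ the numerator is at least $\gamma^2\alpha^{2g}$, and the integral of $x^{-2}$ is $\alpha^{H-2g}(1-\alpha^2)$. Sum over $g$.
\end{proof}

\begin{claim}\label{clm:basic}
Let $a,a'$ be independent uniform leaves below a vertex $v$ of height $H$. Then
\[
\frac{(1-\alpha^2)H}{4e^2}\,\alpha^H\ \le\ \E\int\min\{u_a,u_{a'}\}\ \le\ \Gamma\rho\,\alpha^H .
\]
\end{claim}
\begin{proof}
For the left inequality, draw $Z$ from $U_v$ and put $W=u_a(Z)/u_v(Z)$ and $W'=u_{a'}(Z)/u_v(Z)$. By Observation~\ref{obs:trunc}, Lemma~\ref{lem:hardy} applies with $\gamma=1/e$ and $g_0=H$.

For the right inequality, suppose the deepest common ancestor of $a,a'$ has height $j$. This has probability at most $B^{-(H-j)}$. If $j>0$, the integral equals $\df(\{a,a'\})$, which is at most $\rho\alpha^j$ by~\eqref{eq:def} and Lemma~\ref{lem:pair}. If $j=0$, it equals $1\le\rho$. The expectation is thus at most $\rho\alpha^H\sum_{j\le H}(\alpha B)^{-(H-j)}\le\Gamma\rho\alpha^H$.
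\end{proof}

Taking $H=h'$ already shows that $\rho$ grows at least linearly in $h'$.

\subsection{Generalizing to Consumers with Many Candidates}

We now choose a random candidate set that branches by a factor of about $1/\alpha$ per level. This is the fastest rate that Lemma~\ref{lem:kraft} allows. At this rate, all the branching levels contribute comparable amounts to the error of $U$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\ln B>\eps$, there is an integer $q\ge2$ with
\[
B^{\lfloor(\ln q)/\eps\rfloor}\ge2q .
\]
When $\alpha\ge1/\sqrt2$ we take $q=2$. Put $r=\lfloor h'/2\rfloor$, and note that $\min\{\eps h,1/\eta\}\le\eps(2r+2)$. If $\eps r<4\ln q$, the theorem follows from $\rho\ge1$. So assume $\eps r\ge4\ln q$, which implies $r\ge4$. It suffices to bound $\rho$ below by a constant multiple of $(\eps r)^2$. Since $\alpha^{-r/2}\ge(\eps r)^2/8$, we may also assume
\begin{equation}\label{eq:small}
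\rho\,\alpha^{r/2}\le\frac1{2e}.
\end{equation}

\paragraph{The consumers.}
Let $D=\lfloor\eps r/\ln q\rfloor-1$, and define the heights
\[
H_i=r+\lceil(i+1)(\ln q)/\eps\rceil,\qquad i=0,\dots,D.
\]
Then $H_D\le2r\le h'$, and
\begin{equation}\label{eq:crit}
\alpha^{r+1}\le q^{i+1}\alpha^{H_i}\le\alpha^r .
\end{equation}
For $i\ge1$, a vertex of height $H_i$ has at least $2q$ descendants of height $H_{i-1}$.

For $v$ of height $H_0$, let $S_0(v)$ consist of one uniform leaf below $v$. For $v$ of height $H_i$ with $i\ge1$, choose a uniform sequence $v_1,\dots,v_q$ of distinct descendants of height $H_{i-1}$. Let $S_i(v)$ be the union of independently generated sets $S_{i-1}(v_1),\dots,S_{i-1}(v_q)$, which we call its \emph{parts}. Thus $|S_i(v)|=q^i$.

Every outcome of $S_i(v)$ satisfies the hypothesis of Lemma~\ref{lem:kraft}. Indeed, a vertex of height at most $H_0$ has at most one member below it. For a vertex of height $H>H_0$, let $j\le i$ be the largest index with $H_j<H$. This vertex has at most $q^{j+1}$ members below it, and $q^{j+1}\le\alpha^{-(H-r)}$ by~\eqref{eq:crit}.

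From now on, in any quantity with index $i$, the vertex $v$ is uniform among those of height $H_i$. Lemma~\ref{lem:kraft} and~\eqref{eq:def} give
\begin{equation}\label{eq:phi}
\Phi_i:=q^{-i}\,\E\df(S_i(v))\le\rho\,\alpha^r .
\end{equation}

\paragraph{An upper bound on the total overlap.}
Call $\int\min\{u_S,u_{S'}\}$ the \emph{overlap} of $S$ and $S'$. We use three expected overlaps:
\begin{itemize}
\item $A_i$, for $i\ge1$, is that of the first two parts of $S_i(v)$.
\item $J_i$, for $i\ge0$, is that of two copies of $S_i(v)$ that are independent given $v$.
\item $I_i$, for $i\ge1$, is that of the first parts of these two copies.
\end{itemize}
A sum of nonnegative numbers exceeds their maximum by at least the minimum of the first two. Apply this to the functions $u_S$ of the $q$ parts. It gives $\Phi_i\ge\Phi_{i-1}+q^{-i}A_i$, and hence
\[
\sum_{i=1}^Dq^{-i}A_i\le\Phi_D\le\rho\alpha^r .
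\]
The two parts in the definition of $I_i$ start at the same vertex with probability at most $1/(2q)$. Otherwise they are distributed as in $A_i$. Therefore $I_i\le A_i+J_{i-1}/(2q)$.

The overlap of two unions is at most the sum of the overlaps of all pairs of parts, so $J_i\le q^2I_i$ for $i\ge1$. Claim~\ref{clm:basic} gives $J_0\le\Gamma\rho\alpha^r$. Writing $\Sigma=\sum_{i=1}^Dq^{-i}I_i$, we obtain $\Sigma\le\rho\alpha^r+J_0/(2q^2)+\Sigma/2$. Thus
\begin{equation}\label{eq:total}
\Sigma\le(2+\Gamma)\rho\,\alpha^r .
\end{equation}

\paragraph{A lower bound on the overlap at each level.}
Fix $1\le i\le D$, and let $S,S'$ be the two parts in the definition of $I_i$. Given $v$, draw an independent output $\omega$ from $U_v$. Put
\[
Z=(v,\omega),\qquad W=u_S(\omega)/u_v(\omega),\qquad W'=u_{S'}(\omega)/u_v(\omega).
\]
Given $Z$, the variables $W,W'$ are independent and identically distributed. Moreover, $\E\min\{W,W'\}=I_i$.

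For every $y\ge0$ we have, pointwise,
\[
\min\{u_S,y\}\ge\sum_{a\in S}\min\{u_a,y\}-\Bigl(\sum_{a\in S}u_a-u_S\Bigr),
\]
as one sees by bounding $\min\{u_a,y\}\le u_a$ for all $a$ except one maximizer. Take $y=\alpha^{2g-H_i}u_v$ with $1\le g\le r/2$, integrate, and average over $v$ and $S$. Observation~\ref{obs:trunc}, \eqref{eq:phi} and~\eqref{eq:small} give
\[
\E\min\{W,\alpha^{2g-H_i}\}\ge q^{i-1}\Bigl(\frac{\alpha^g}{e}-\Phi_{i-1}\Bigr)\ge\frac{q^{i-1}}{2e}\,\alpha^g .
\]
By Lemma~\ref{lem:hardy} and~\eqref{eq:crit},
\[
q^{-i}I_i\ge\frac{q^{i-2}\alpha^{H_i}(1-\alpha^2)\lfloor r/2\rfloor}{16e^2}\ge\frac{\alpha^{r+1}(1-\alpha^2)\lfloor r/2\rfloor}{16e^2q^3}.
\]

Sum over $i$ and compare with~\eqref{eq:total}. Since $D\ge\eps r/(2\ln q)$ and $\lfloor r/2\rfloor\ge r/3$,
\[
\rho\ \ge\ \frac{\alpha(1-\alpha^2)/\eps}{96e^2(2+\Gamma)\,q^3\ln q}\,(\eps r)^2 .
\]
For $\alpha\ge1/\sqrt2$ we have $q=2$, $\Gamma<4$ and $1-\alpha^2\ge\eps$, so all the constants are absolute.
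\end{proof}

\section{A Matching Mechanism for Graphs Without Long Induced Cycles}

\begin{theorem}\label{thm:upper}
Let $G_f$ have radius $h$, and let $\eta\in[0,1]$. The following hold in both utility models.
\begin{enumerate}
\item If $G_f$ is a tree with $\lambda$ leaves, then
\[
\rho_\eta(f)\le O(\alpha^{-2})\cdot\bigl(1+\min\{\eps h,\,1/\eta,\,\ln\lambda\}\bigr)^2 .
\]
\item If $G_f$ has no induced cycle longer than $k$, where $k\ge3$, then
\[
\rho_\eta(f)\le O(\alpha^{-4-k/2})\cdot\bigl(1+\min\{\eps h,\,1/\eta,\,\ln N\}\bigr)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\alpha\in(0,1)$, and consider queries whose constraint graph is a tree. The supremum of $\rho_0(f)$ is $\Theta(\log^2N)$ over queries with at most $N$ results, and $\Theta(n^2)$ over queries on at most $n$ records. For $0<\eta\le1$, the supremum of $\rho_\eta(f)$ over all such queries is $\Theta(1/\eta^2)$.
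\end{corollary}
\begin{proof}
The upper bounds follow from $\lambda\le N$ and $h\le n$. For the lower bounds, apply Theorem~\ref{thm:lower} with $B=\lfloor1/\alpha\rfloor+1$ to the query of Observation~\ref{obs:query}.
\end{proof}

\paragraph{Plan of this Section.}
We first construct a cluster mechanism that rarely confuses any given pair of results. We then show that the errors of every private mechanism obey a packing condition, which lets us sum over all pairs. Each step costs one of the two factors in the theorem. We end with examples showing that the assumptions on the graph and on the loss are needed.

We treat the two parts of the theorem together, using the following form of the layering argument of~\cite{CD}.

\begin{claim}\label{clm:layer}
There is a map $\pi$ from $G_f$ onto a rooted tree $T$ of height $h$ such that, for all $v,w$,
\[
d_T(\pi(v),\pi(w))\le d_{G_f}(v,w)\le d_T(\pi(v),\pi(w))+\kappa .
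\]
In the first part of Theorem~\ref{thm:upper}, $T=G_f$ and $\kappa=0$. In the second, $\kappa=k/2+2$.
\end{claim}
\begin{proof}
Root $G_f$ at a center. This settles the first part. For the second, divide the vertices into levels by distance from the root. Call two vertices of level $j$ equivalent if a path inside the levels $\ge j$ joins them. An edge within a level stays inside a class. For $j\ge1$, all neighbors in level $j-1$ of a class in level $j$ are equivalent. So the classes form a tree $T$, and the quotient map does not increase distances.

Let $v,w$ be distinct equivalent vertices of level $j$, with neighbors $v',w'$ in level $j-1$. If $v',w'$ are equal or adjacent, then $d(v,w)\le3\le\kappa$. Otherwise join $v'$ to $w'$ by a shortest path with interior in the levels $\ge j$, and by a shortest path with interior in the levels $\le j-2$. The two paths form an induced cycle. Hence $d(v',w')\le k/2$ and $d(v,w)\le\kappa$.

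Finally, any two vertices can be joined by walking toward the root until both reach their deepest common ancestor class, and then using at most $\kappa$ further steps.
\end{proof}

Until the proof of the theorem is complete, $d$ denotes distance in $T$, and a result $a$ is located at $\pi(a)$. Let $\lambda\le N$ be the number of leaves of $T$. Each depth contains at most $\lambda$ vertices. Put $\beta=\alpha^{1+\eta}$.

\subsection{The Percolation Mechanism}

Suppose we open the edges of $T$ independently, with probability $\beta/(1+\beta)$ at the root and $\beta$ elsewhere. The open component of the root is then a $\beta$-cluster. We modify this process so that two branches cannot both stay open for long.

Let $L$ be the least integer with $\beta^L\le1/(2\lambda^2)$. \emph{Layer} $j$ consists of the edges between depths $jL$ and $(j+1)L$. For $v$ of depth $jL$, the \emph{piece} of $v$ consists of the edges of layer $j$ below $v$. The piece is \emph{crossed} if it has an open path from $v$ to depth $(j+1)L$. With independent edges, this has probability $\nu_v\le\lambda\beta^L\le1/(2\lambda)$.

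Independently in each layer, select at most one piece, selecting that of $v$ with probability $\nu_v$. Given the selection, sample the pieces independently. The selected piece is conditioned on being crossed, and the others on not being crossed. This has two consequences.
\begin{itemize}
\item Each single piece has its original law.
\item Two pieces of one layer are never both crossed, and their joint law is at most twice the product of their laws. Indeed, the density is $1/(1-\nu_w)\le2$ when only the piece of $v$ is crossed, and $(1-\nu_v-\nu_w)/((1-\nu_v)(1-\nu_w))\le1$ when neither is.
\end{itemize}
A path from the root meets at most one piece per layer, so its edges are still independent. The open component $\mathbf C$ of the root is therefore a $\beta$-cluster. Let $U$ be its cluster mechanism, applied to $\pi(f(\cdot))$. By Lemma~\ref{lem:cluster} and Claim~\ref{clm:layer}, $U$ is $\beta$-private.

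\begin{lemma}\label{lem:overlap}
For results $a,b$ with $d=d(a,b)$, and for any $p_a,p_b>0$,
\[
\sum_C\min\{p_aU_a(C),p_bU_b(C)\}\le O\bigl(1+\min\{\eps d,\ln\lambda\}\bigr)\sqrt{p_ap_b}\;\beta^{d/2}.
\]
\end{lemma}
\begin{proof}
The left side is $\E\min\{p_a\xi_a,p_b\xi_b\}$, with the expectation taken over $\mathbf C$. Let $v$ be the deepest common ancestor of $a$ and $b$, and put $x=d(v,a)$ and $y=d(v,b)$.

If $v\notin\mathbf C$, then $\xi_a=\beta^x\xi_v$ and $\xi_b=\beta^y\xi_v$. A minimum is at most the geometric mean, and $\E\xi_v=1$. So this case contributes at most $\sqrt{p_ap_b}\,\beta^{d/2}$.

Now let $E_{s,s'}$ be the event that $v\in\mathbf C$ and that $\mathbf C$ extends exactly $s$ steps from $v$ toward $a$ and exactly $s'$ steps toward $b$. On this event,
\[
\min\{p_a\xi_a,p_b\xi_b\}=\sqrt{p_ap_b}\;\beta^{d/2-|v|-s-s'}\,\beta^{|s-s'-\theta|},
\]
where the real number $\theta$ is defined by $\beta^{2\theta}=\beta^{x-y}p_a/p_b$. With independent edges, $E_{s,s'}$ would have probability at most $\beta^{|v|+s+s'}\sigma_s\sigma'_{s'}$. Here $\sigma_s=1$ for $s\in\{0,x\}$ and $\sigma_s=1-\beta$ for $0<s<x$, and $\sigma'$ is defined in the same way from $y$.

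Let $j=\lfloor|v|/L\rfloor$. The event $E_{s,s'}$ prescribes the states of certain edges. In each layer up to $j$ these lie in a single piece. In each later layer the two branches lie in different pieces. If the event requires both branches to cross layer $j+1$, it has probability zero. This happens in particular when $\min\{s,s'\}\ge2L$. Otherwise, layer $j+1$ is the only one in which it can involve two pieces, so its probability is at most twice that for independent edges.

The case $v\in\mathbf C$ thus contributes at most
\[
2\sqrt{p_ap_b}\;\beta^{d/2}\sum_{\min\{s,s'\}<2L}\sigma_s\sigma'_{s'}\,\beta^{|s-s'-\theta|}.
\]
For each $s$ we have $\sum_{s'}\sigma'_{s'}\beta^{|s-s'-\theta|}\le4$, and the same holds with the roles exchanged. The displayed sum is therefore at most $8\bigl(2+(1-\beta)\min\{d,2L\}\bigr)$. Finally, $1-\beta\le2\eps$ and $(1-\beta)L\le1+\ln(2\lambda^2)$.
\end{proof}

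\subsection{The Errors of an Arbitrary Private Mechanism}

Let $X$ be an $\alpha$-private mechanism with outputs in $\mathcal R_f$. Let $\delta_a=1-X_a(a)$ be its error on $a$, and assume that all $\delta_a$ are positive. Let $A=\{a:\delta_a<1/2\}$. In this subsection $a$ and $b$ range over $A$. Put
\[
K_{ab}=\frac{\alpha^{d(a,b)/2}}{\sqrt{\delta_a\delta_b}},\qquad \Lambda=4\alpha^{-1-\kappa}.
\]

\begin{claim}\label{clm:pack}
For every vertex $v$ of $T$ and every $b\in A$,
\[
\sum_a\min\Bigl\{1,\frac{\alpha^{d(v,a)}}{\delta_a}\Bigr\}\le\Lambda
\qquad\text{and}\qquad
\sum_{a\ne b}K_{ab}^2\le\Lambda .
\]
\end{claim}
\begin{proof}
Let $w$ be a result with $X_w(a)\le1/2$. Take a shortest path $a=w_0,\dots,w_l=w$ in $G_f$, and an index $t$ with $X_{w_t}(a)>1/2\ge X_{w_{t+1}}(a)$. Privacy gives $\delta_a\ge\alpha^{t+1}/2$ and $X_w(a)\ge\alpha^{l-t}/2$. Since $l\le d(w,a)+\kappa$, multiplying these gives
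\begin{equation}\label{eq:prop}
X_w(a)\ge\frac{\alpha^{d(w,a)}}{\Lambda\delta_a}.
\end{equation}
Hence $X_w(a)\ge\Lambda^{-1}\min\{1,\alpha^{d(w,a)}/\delta_a\}$ for every result $w$. Summing over $a$, with $w\in\pi^{-1}(v)$, proves the first inequality. For the second, note that $\sum_{a\ne b}X_b(a)\le\delta_b<1/2$, and apply~\eqref{eq:prop} with $w=b$ to each term.
\end{proof}

We next bound the quadratic form of $K$, beginning with the pairs that are routed through one path. Let $P$ be a path in $T$, possibly a single vertex, and number its vertices by consecutive integers. Let $y_a$ be the distance from $a$ to $P$, and let $x_a$ be the number of the vertex of $P$ nearest to $a$. Define
\[
K^P_{ab}=\frac{\alpha^{(y_a+|x_a-x_b|+y_b)/2}}{\sqrt{\delta_a\delta_b}} .
\]
Then $K^P_{ab}\le K_{ab}$, with equality when the path from $a$ to $b$ meets $P$.

\begin{lemma}\label{lem:line}
For all weights $z_a\ge0$, we have $\sum_{a\ne b}z_az_bK^P_{ab}\le O(\Lambda/\alpha)\sum_az_a^2$.
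\end{lemma}
\begin{proof}
Write $\alpha^{y_a}/\delta_a=\mu_a\alpha^{-g_a}$, where $\mu_a=\min\{1,\alpha^{y_a}/\delta_a\}$ and $g_a\ge0$. Thus $g_a>0$ implies $\mu_a=1$. Let $Q_a$ be the real interval $[x_a-g_a,x_a+g_a]$. For every real $x$,
\begin{equation}\label{eq:load}
\sum_a\mu_a\alpha^{\operatorname{dist}(x,Q_a)}=\sum_a\min\Bigl\{1,\frac{\alpha^{y_a+|x-x_a|}}{\delta_a}\Bigr\}\le\Lambda/\alpha,
\end{equation}
by Claim~\ref{clm:pack} at the vertex of $P$ nearest to $x$. We divide the pairs into two kinds.

First consider pairs with $|x_a-x_b|<g_a+g_b$. Write $a\to b$ if $a\ne b$ is such a pair and $g_a\le g_b$. In that case $\mu_b=1$, and $Q_b$ contains an endpoint of $Q_a$. By~\eqref{eq:load}, each $a$ has at most $2\Lambda/\alpha$ such $b$. Claim~\ref{clm:pack} and two applications of Cauchy--Schwarz bound the contribution of these pairs by
\[
2\sum_bz_b\sqrt\Lambda\Bigl(\sum_{a:\,a\to b}z_a^2\Bigr)^{1/2}\le2\sqrt\Lambda\sqrt{2\Lambda/\alpha}\sum_az_a^2 .
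\]

For every other pair, $K^P_{ab}=\sqrt{\mu_a\mu_b}\,\alpha^{|x-x'|/2}$ for some endpoint $x$ of $Q_a$ and some endpoint $x'$ of $Q_b$. For $i\in\mathbb Z$, let $A^{(i)}$ be the set of $a$ for which $Q_a$ has an endpoint in $[i/\eps,(i+1)/\eps)$. By~\eqref{eq:load} at the point $i/\eps$, we have $\sum_{a\in A^{(i)}}\mu_a\le e\Lambda/\alpha$. So $V_i=\sum_{a\in A^{(i)}}z_a\sqrt{\mu_a}$ satisfies $V_i^2\le(e\Lambda/\alpha)\sum_{a\in A^{(i)}}z_a^2$. These pairs contribute at most
\[
\sum_{i,i'}e^{-(|i-i'|-1)/2}V_iV_{i'}\le O(1)\sum_iV_i^2\le O(\Lambda/\alpha)\sum_az_a^2,
\]
because each $a$ belongs to at most two of the sets $A^{(i)}$.
\end{proof}

\begin{lemma}\label{lem:form}
For all weights $z_a\ge0$ and all $\zeta\in(0,1]$,
\begin{align}
\sum_{a\ne b}z_az_bK_{ab}&\le O(\Lambda/\alpha)\,(1+\ln\lambda)\sum_az_a^2,\label{eq:heavy}\\
\sum_{a\ne b}z_az_bK_{ab}\,e^{-\zeta\eps d(a,b)}&\le O(\Lambda/\alpha)\,\zeta^{-1}\sum_az_a^2.\label{eq:damp}
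\end{align}
\end{lemma}
\begin{proof}
Link each vertex that has children to a child with the most leaves below it. This partitions the vertices of $T$ into paths. Descending along an unlinked edge at least halves the number of leaves below, so a path from the root meets at most $1+\log_2\lambda$ of these paths. For each of them, apply Lemma~\ref{lem:line} with the weights restricted to descendants of its top vertex. Every pair is counted in full by the path that contains its deepest common ancestor. Summing gives~\eqref{eq:heavy}.

For~\eqref{eq:damp}, call a vertex a \emph{hub} if its depth is a multiple of $\lceil1/\eps\rceil$. The deepest hub $v$ that is an ancestor of both $a$ and $b$ satisfies $d(a,v)+d(v,b)\le d(a,b)+2/\eps$. Hence
\[
K_{ab}\,e^{-\zeta\eps d(a,b)}\le e^3K^{\{v\}}_{ab}\,e^{-\zeta\eps d(a,v)}e^{-\zeta\eps d(b,v)} .
\]
For each hub $v$, apply Lemma~\ref{lem:line} to $P=\{v\}$, with weights $z_ae^{-\zeta\eps d(a,v)}$ on the descendants of $v$ and zero elsewhere. After summing over hubs, the squared weights of $a$ add up to at most $z_a^2\sum_{i\ge0}e^{-2\zeta i}=O(z_a^2/\zeta)$.
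\end{proof}

\subsection{Serving All Consumers}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a Bayesian consumer with prior $p$, and let $X$ be her optimal mechanism. If some $\delta_a$ is zero, privacy forces $X$ to answer $a$ on every input, and she can do the same with $U$. Otherwise we use the notation of the previous subsection, with $z_a=\sqrt{p_a\delta_a}$. Then $\sum_{a\in A}z_a^2$ is at most her optimal loss.

On seeing $C$, let her guess a result $a\in A$ that maximizes $p_aU_a(C)$, or anything if $A$ is empty. Her loss is at most
\[
\sum_{a\notin A}p_a+\sum_{\substack{a,b\in A\\a\ne b}}\ \sum_C\min\{p_aU_a(C),p_bU_b(C)\}.
\]
The first sum is at most twice her optimal loss. By Lemma~\ref{lem:overlap}, the term of a pair at distance $d$ in the second sum is at most
\[
O\bigl(1+\min\{\eps d,\ln\lambda\}\bigr)\,e^{-\eta\eps d/2}\,z_az_bK_{ab}.
\]
Inequality~\eqref{eq:heavy} now bounds the ratio by $O(\Lambda/\alpha)(1+\ln\lambda)^2$.

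Next let $m=1+\min\{\eps h,1/\eta\}$. We claim that
\[
(1+\eps d)\,e^{-\eta\eps d/2}\le4m\,e^{-\eps d/(4m)} .
\]
If $m=1+\eps h$, this follows from $1+\eps d\le2m$. Otherwise $\eta\ge1/m$, and it follows from $1+\eps d\le4m\,e^{\eps d/(4m)}$. Inequality~\eqref{eq:damp} with $\zeta=1/(4m)$ then bounds the ratio by $O(\Lambda/\alpha)m^2$. Since $\Lambda/\alpha=4\alpha^{-2-\kappa}$, both parts of the theorem hold in the Bayesian model.

Let $\rho$ be the bound just proved, and consider a risk-averse consumer with set $S$. Every prior supported on $S$ has optimal loss at most $\opt(S)$, and so has a remapping of $U$ with loss at most $\rho\opt(S)$. The range of $U$ is finite. By the minimax theorem, a single randomized remapping has error at most $\rho\opt(S)$ on every member of $S$.
\end{proof}

\subsection{Polynomial Lower Bounds for Long Cycles and for Monotone Losses}

Here $d$ is again distance in $G_f$. A loss is \emph{monotone} if, for each $v$, $\ell(v,y)$ is a nonnegative nondecreasing function of $d(v,y)$. For a count query this is the class used in~\cite{GRS,GS}.

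\begin{proposition}\label{prop:limits}
Let $j$ be an integer with $\alpha^{-j}\ge2$. The following hold in both utility models.
\begin{enumerate}
\item There is a query with $O(j\alpha^{-j})$ results, whose constraint graph has no induced cycle longer than $8j$, and for which $\rho_0(f)\ge\alpha^{-j}/4$.
\item There is a query with $O(j\alpha^{-2j})$ results, whose constraint graph is a tree, with the following property. If an $\alpha$-private mechanism serves all consumers with monotone losses within a factor $\rho$, then $\rho\ge\alpha^{1-j}/4$.
\end{enumerate}
For fixed $\alpha$, these bounds are $\Omega(N/\log N)$ and $\Omega(\sqrt{N/\log N})$, respectively.
\end{proposition}
\begin{proof}
By Observation~\ref{obs:query} it suffices to describe the graphs. Let $U$ be $\alpha$-private and achieve the factor $\rho$. We use the notation $u_v$, $u_S$ and $\df$ of Section~\ref{sec:lower}. Inequality~\eqref{eq:def} holds in any graph.

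\medskip\noindent\emph{Part 1.}
Join two vertices $a,a'$ by $M=\lfloor\alpha^{-j}\rfloor$ internally disjoint paths of length $4j$, and let $S$ be the set of their midpoints. Folding the paths in half maps the graph onto a tree with $M$ legs of length $2j$, without increasing distances. Lemma~\ref{lem:kraft} therefore gives $\opt(S)\le\alpha^j$.

We may assume $\rho\alpha^j\le1/2$, and then~\eqref{eq:def} gives $\int u_S\ge M/2$. By privacy, both $u_a$ and $u_{a'}$ are at least $\alpha^{2j}u_S$. Together with~\eqref{eq:def} and Lemma~\ref{lem:pair}, this gives
\[
\alpha^{2j}M/2\le\int\min\{u_a,u_{a'}\}=\df(\{a,a'\})\le\rho\alpha^{2j}.
\]
Hence $\rho\ge M/2\ge\alpha^{-j}/4$.

\medskip\noindent\emph{Part 2.}
Attach to a root $o$ one pendant vertex $a$ and $M=\lfloor\alpha^{-2j}\rfloor$ legs of length $4j$. Let $S$ be the set of ends of the legs. We may assume $\rho\alpha^j\le1/4$. The loss $\lbin$ is monotone, and $\opt(S)\le\alpha^{2j}$ by Lemma~\ref{lem:kraft}. So $\int u_S\ge3M/4$.

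A second consumer has prior $1/2$ on $a$ and $1/(2M)$ on each $s\in S$. In the risk-averse model her set is $S\cup\{a\}$. Her loss is
\[
\ell(a,y)=\alpha^{-3j}\,\mathbf 1[y\ne a],\qquad \ell(s,y)=\alpha^{-j}\,\mathbf 1[d(s,y)>4j]\quad(s\in S),
\]
and is zero on the other inputs. Let $t$ be the depth of the input, except that $t=0$ for $a$. Consider the mechanism that answers $o$ with probability $\alpha^{3j-t}/2$ if $t\le3j$, and with probability $1-\alpha^{t-3j}/2$ if $t\ge3j$, and otherwise answers $a$. It is $\alpha$-private as in Lemma~\ref{lem:pair}, and its expected loss is $1/2$ on each of her candidates.

She thus has a remapping of $U$ with average loss at most $\rho/2$ under the prior above. Let $\chi$ be the probability, as a function of the output of $U$, that it answers something other than $a$. Since $d(s,a)>4j$ for all $s\in S$,
\[
\sum_{s\in S}\int(1-\chi)u_s\le M\rho\alpha^j\le M/4,\qquad \int\chi u_a\le\rho\alpha^{3j}.
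\]
The first inequality gives $\int\chi u_S\ge M/2$. By privacy, $u_a\ge\alpha^{4j+1}u_S$. The second inequality now yields $\rho\ge\alpha^{j+1}M/2\ge\alpha^{1-j}/4$.
\end{proof}

\end{document}
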